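\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\risk}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\fU}{\hat f_{\mathrm U}}
\newcommand{\fK}{\hat f_{\mathrm K}}

\title{\bf Minimax Regression for Repeated Measurements with Dependent Covariates under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of H\"older regression from repeated measurements when the covariates of a subject are dependent and the error is measured under an arbitrary target distribution. The risk is governed by the probability that a subject ever visits a given ball, which the density ratio does not determine. An explicit series in these hitting probabilities gives a lower bound for every design. Under doubling, moment and Poincar\'e conditions, a multilevel estimator attains it up to a constant. A second estimator uses neither the design distribution nor the target, and is minimax over targets whose density ratio is bounded or has a bounded moment. When $n$ subjects are each measured $m$ times along a reflected fractional Brownian path of dimension $k$ in $[0,1]^d$, the mean has smoothness $\zeta$, and the subject effects have smoothness $\gamma<\zeta$, the minimax rate for $d>k+2\gamma$ is
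\[
n^{-2\zeta/(2\zeta+d-k-2\gamma)}+(nm)^{-2\zeta/(2\zeta+d)} .
\]
Dense sampling gives the parametric rate if and only if $d<k+2\gamma$. In contrast with the theory for independent covariates, within-subject correlation changes the exponent, and local sieve estimators lose a polynomial factor.
\end{abstract}

\section{Introduction}

In a repeated measurements study, each of $n$ independent subjects is observed $m$ times. A monitoring station, for example, records pollutant levels and weather variables every hour. Such a record is dependent in two ways. Its responses share an effect that is specific to the subject. Its covariates are also dependent, because temperature and pressure move continuously and trace out a path in the covariate space.

Minimax theory has concentrated on the first kind of dependence. For a $\zeta$-smooth mean function of $d$ covariates that are drawn independently at each measurement, the optimal squared error is
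\begin{equation}\label{eq:classical}
n^{-1}+(nm)^{-2\zeta/(2\zeta+d)} .
\end{equation}
See \citet{CY} and \citet{ZW} for $d=1$, and \citet{YYZ} and \citet{Li} for neural network estimators in general dimension, up to logarithms. According to \eqref{eq:classical}, enough measurements per subject remove the curse of dimensionality, and pooling the observations without modelling their correlation is rate optimal. For fixed $m$, \citet{LC} found that local kernel estimating equations gain nothing from the correlation. \citet{WLC} and \citet{Wang03} showed that nonlocal methods gain a constant factor.

\citet{WXX} brought covariate shift into this model. They weight the pooled least squares loss by the ratio of the target and source densities, and obtain \eqref{eq:classical} up to logarithms when the ratio is bounded, with slower rates under a moment condition. Their application is to hourly air quality records, while their concentration arguments treat the covariates of a subject as independent. For independent observations it is known that the masses of small balls describe covariate shift more accurately than the density ratio \citep{KM,PMW,SZ,Zam}. Both descriptions involve only the marginal distribution of one measurement.

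Less is known about dependent covariates. \citet{Shimizu} derives limit theory for kernel estimators, allowing subject-level covariates and a fixed smooth density for pairs of the other covariates. For one long trajectory in continuous time, path regularity is known to affect the variance of kernel estimators \citep{CL,Bosq,DR,BB}. This effect is the precursor of the term $k$ in our exponent. To our knowledge, the minimax risk has not been determined for many subjects with dependent covariates and persistent subject effects, even without shift. The contributions of this paper are the following.
\begin{itemize}
\item[1.] We give an explicit function $\rho$, built from hitting probabilities, such that the minimax risk under any target $Q$ is at least $c\int\rho\,dQ$. This holds for every joint distribution of a subject's covariates. Under three regularity conditions the bound is attained for every $Q$, with no logarithmic loss. When $\zeta\le1$ and the subject effects are only assumed to have bounded variance, no condition on the design is needed.

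\item[2.] We show that a single estimator, computed from the source sample alone, is minimax over the targets with a bounded density ratio and over those satisfying any given moment condition. It needs neither density ratio estimation nor sample splitting.

\item[3.] We evaluate the risk for covariate paths of dimension $k$ and subject effects of smoothness $\gamma$. In the dense limit the effective dimension is $d-k-2\gamma$. When this number is positive, no estimator attains \eqref{eq:classical} for large $m$. Local sieve estimators cannot improve on the dimension $d-k$, even in the random intercept model.
\end{itemize}

Several tools are borrowed. The first estimator below is a minimax linear rule in the sense of \citet{SY} and \citet{Donoho}. The second uses the telescoping idea of multilevel Monte Carlo \citep{Heinrich,Giles}. The pairing of a doubling condition with a Poincar\'e inequality comes from analysis on metric spaces \citep{HK}.

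Section \ref{sec:model} sets up the model and the estimators. Section \ref{sec:theory} states the general bounds, Section \ref{sec:paths} applies them to covariate paths, and Section \ref{sec:end} lists open questions. Proofs are in the appendices.

We use the following notation. Let $\Omega=[0,1]^d$, let $\|\cdot\|$ be the maximum norm, and let $B(x,h)=\{y\in\Omega:\|y-x\|\le h\}$ be the ball with center $x\in\Omega$. For integers $l\ge0$ put $h_l=2^{-l}$ and $B_l(x)=B(x,h_l)$. The dyadic cubes of level $l$ have side $h_l$ and are half-open, except at the upper boundary of $\Omega$, so that they partition $\Omega$. The one containing $x$ is $I_l(x)$. We write $\cP_j$ for the polynomials of degree at most $j$, $\|g\|_I=\sup_I|g|$ and $P_I=P(\cdot\mid I)$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $d,\zeta,\gamma$ and the constants in the assumptions in force. They never depend on $n$, $m$, $x$ or $Q$.

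\section{Model Estimation}\label{sec:model}

The source data are
\begin{equation}\label{eq:model}
Y_{ij}=f_0(X_{ij})+f_i(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m .
\end{equation}
The records $\bX_i=(X_{i1},\dots,X_{im})$ are independent copies of a random element $\bX=(X_1,\dots,X_m)$ of $\Omega^m$, whose distribution we call the \emph{design}. The effects $f_i$ are independent copies of a centered process $u$, and the $\varepsilon_{ij}$ are independent $N(0,1)$ variables. Covariates, effects and errors are mutually independent. The upper bounds use only the first two moments of the errors.

\begin{definition}[Mean functions]
Let $\zeta>0$ and $t=\lceil\zeta\rceil-1$. The class $\cH$ consists of the functions on $\Omega$ whose partial derivatives of orders $0,\dots,t$ are bounded by one, and which satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|^{\zeta-t}$ for $|\alpha|=t$.
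\end{definition}

\begin{definition}[Subject effects]
Let $0\le\gamma<\zeta$ and $s=\lfloor\gamma\rfloor$. The class $\cU^\gamma$ consists of the centered, measurable, mean-square continuous processes $u$ with $\sup_y\E u(y)^2\le1$ such that, for every dyadic cube $I$ of side $h$, some random polynomial $\pi\in\cP_s$ satisfies
\[
\sup_{y\in I}\E\{u(y)-\pi(y)\}^2\le h^{2\gamma}.
\]
\end{definition}

Note that $s\le t$. For $\gamma=0$ the last condition is empty, which corresponds to the model of \citet{YYZ} and \citet{WXX}. The effects simulated by \citet{WXX} have $\gamma=1/2$, up to scaling. A random intercept of unit variance belongs to every $\cU^\gamma$. Other fixed positive values of the radii and of the error variance change only the constants.

Under covariate shift the target population has the same $f_0$, and its covariates have marginal distribution $Q$. The minimax risk is
\[
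\risk(Q)=\inf_{\hat f}\ \sup_{f_0\in\cH,\ u\in\cU^\gamma}\E\|\hat f-f_0\|^2_{L_2(Q)} .
\]
The estimator may depend on the design and on $Q$. Lower bounds for $\risk(Q)$ therefore apply also to methods that use unlabeled target data or the true density ratio. For a Borel set $A\subset\Omega$ define
\[
N(A)=\#\{j:X_j\in A\},\qquad P(A)=\E N(A)/m,\qquad T(A)=\PP\{N(A)\ge1\}.
\]
Thus $P$ is the source marginal and $T$ is the hitting probability. When $Q\ll P$, the density ratio is $r=dQ/dP$. For weights $w\in\R^m$ we abbreviate $w[g]=\sum_jw_jg(X_j)$.

\medskip\noindent\textbf{Scenario I: the design is unknown.}
The largest possible variance of a weighted sum of one subject's responses, given its covariates, is
\[
V(w;\bX)=\sum_jw_j^2+\sup_{u\in\cU^\gamma}\E\big(w[u]^2\mid\bX\big).
\]
For $x\in\Omega$, let $\hat w(x)$ minimize over $w=(w_1,\dots,w_n)\in(\R^m)^n$ the criterion
\begin{equation}\label{eq:criterion}
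R(w;x)=\sup_{f\in\cH}\Big\{\sum_{i,j}w_{ij}f(X_{ij})-f(x)\Big\}^2+\sum_iV(w_i;\bX_i),
\end{equation}
and put $\fU(x)=\sum_{i,j}\hat w_{ij}(x)Y_{ij}$. The criterion is jointly lower semicontinuous, and it is finite, strictly convex and coercive in $w$. Hence the minimizer is unique and measurable.

\medskip\noindent\textbf{Scenario II: the design is known.}
Fix $x$ and write $I=I_l(x)$. Let $\Pi_lg(x)=\int\mathcal K_l(x,y)g(y)\,dP_I(y)$ be the value at $x$ of the $L_2(P_I)$ projection of $g$ on $\cP_t$. The \emph{direct weights}
\[
\bar w^{(l)}_j=\mathcal K_l(x,X_j)\one\{X_j\in I\}/\{mP(I)\}
\]
satisfy $\E\,\bar w^{(l)}[g]=\Pi_lg(x)$. Under the assumptions below there are also \emph{contrast weights} $w^{(l)}=w^{(l)}(x;\bX)$ such that, for all continuous $g$ and all $\pi\in\cP_s$,
\begin{equation}\label{eq:contrast}
\E\,w^{(l)}[g]=\Pi_{l+1}g(x)-\Pi_lg(x),\quad
|w^{(l)}_j|\le\frac{C\one\{X_j\in I\}}{mP(I)},\quad
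|w^{(l)}[\pi]|\le\frac{C\|\pi\|_I}{mP(I)} .
\end{equation}
They are constructed in Lemma \ref{lem:contrast}. The last inequality holds for each subject separately. It says that the polynomial part of the subject's effect contributes no more than a single observation does, however long the subject stays in $I$. For a level $\ell=\ell(x)$ specified below, define
\begin{equation}\label{eq:known}
W=\begin{cases}\bar w^{(\ell)},&\gamma=0,\\ \bar w^{(0)}+\sum_{l<\ell}w^{(l)},&\gamma>0,\end{cases}
\qquad
\fK(x)=\frac1n\sum_{i,j}W_j(x;\bX_i)Y_{ij}.
\end{equation}
For $\gamma>0$ the estimator starts from a global fit and approaches $x$ through a chain of within-subject comparisons. Each comparison uses all the subjects that come close enough to $x$ at that scale.

\section{Theoretical Analysis}\label{sec:theory}

With the convention $1/0=\infty$, define
\begin{equation}\label{eq:v}
v_\ell(x)=\begin{cases}
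\dfrac1{nT(B_\ell(x))},&\gamma=0,\\[3mm]
\dfrac1{nmP(B_\ell(x))}+\dfrac1n\displaystyle\sum_{l=0}^{\ell}\frac{h_l^{2\gamma}}{T(B_l(x))},&\gamma>0,
\end{cases}
\qquad
\rho(x)=\inf_{\ell\ge0}\{h_\ell^{2\zeta}+v_\ell(x)\}.
\end{equation}
Here $nmP(B)$ is the expected number of observations in $B$, and $nT(B)$ is the expected number of subjects seen in $B$. We always have $1/n\le\rho\le3$.

\begin{theorem}\label{thm:lower}
For every design and every probability measure $Q$ on $\Omega$,
\[
\risk(Q)\ge c\int\rho\,dQ,
\]
where $c$ depends only on $d,\zeta,\gamma$. This remains true if the effects are restricted to Gaussian processes with continuous paths.
\end{theorem}

\subsection{When the design is unknown}

The upper bounds use the following conditions, with a common constant $K$.

\begin{assumption}\label{as:doubling}
For all $x\in\Omega$ and $h>0$, $P(B(x,2h))\le KP(B(x,h))$.
\end{assumption}

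\begin{assumption}\label{as:visits}
For every ball $B$, $\E\{N(B)^3\mid N(B)\ge1\}\le K\,[\E\{N(B)\mid N(B)\ge1\}]^3$.
\end{assumption}

\begin{assumption}\label{as:poincare}
Either $\gamma=0$, or for every dyadic cube $I$ and every continuous $g$ on $\Omega$,
\[
m\inf_{\pi\in\cP_s}\int_I|g-\pi|\,dP\le K\,\E\inf_{\pi\in\cP_s}\Big\{\sum_{j:X_j\in I}|g(X_j)-\pi(X_j)|+\|\pi\|_I\Big\}.
\]
\end{assumption}

Assumption \ref{as:doubling} allows densities with polynomial zeros or poles, and also some singular measures. Assumption \ref{as:visits} limits the variability of visit lengths, but not their size. Assumption \ref{as:poincare} is a Poincar\'e inequality. Its left side fits one polynomial to the whole population and its right side fits one to each subject, so it asks that a fixed share of local variation occur within subjects. The term $\|\pi\|_I$ makes it automatic at scales where $N(I)$ is bounded. None of the conditions involves stationarity or mixing, and all three are verified in Section \ref{sec:paths}. Put
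\[
\rho^*(x)=\sup_{l\ge0}\Big(\int\sqrt\rho\,dP_{I_l(x)}\Big)^2 .
\]

\begin{theorem}\label{thm:unknown}
The following statements hold uniformly over $f_0\in\cH$ and $u\in\cU^\gamma$.
\begin{itemize}
\item[(a)] If $\gamma=0$ and $\zeta\le1$, then $\E\{\fU(x)-f_0(x)\}^2\le4\rho(x)$ for every design and every $x$.
\item[(b)] Under Assumptions \ref{as:doubling}--\ref{as:poincare}, $\E\{\fU(x)-f_0(x)\}^2\le C\{\rho(x)+\rho^*(x)\}$ for every $x$. The term $\rho^*(x)$ can be omitted if $\gamma=0$ or $\zeta>d/2$.
\item[(c)] Let $-1<\delta\le\infty$, $\kappa\ge2$ and $q=1+1/(1+\delta)$. Let $\mathcal Q$ be the set of targets with $\|r\|_{L_{2+\delta}(P)}\le\kappa$. Under Assumptions \ref{as:doubling}--\ref{as:poincare},
\[
\sup_{Q\in\mathcal Q}\E\|\fU-f_0\|_{L_2(Q)}^2\le C\kappa\|\rho\|_{L_q(P)},
\qquad
\sup_{Q\in\mathcal Q}\risk(Q)\ge c\|\rho\|_{L_q(P)} .
\]
\end{itemize}
\end{theorem}

Part (c) covers both settings of \citet{WXX}: a bounded ratio is the case $\delta=\infty$. For fixed $\kappa$, the same estimator is minimax for every $\delta$, and knowledge of $r$ cannot improve the worst-case rate.

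The bounds of Theorem \ref{thm:unknown} are also attained, up to constants, by a ReLU network. Interpolate $\fU$ linearly on the Freudenthal triangulation used by \citet{WXX}, with mesh $1/\lceil n^{1/(2\zeta')}\rceil$, where $\zeta'=\min(\zeta,1)$. Each nodal function is a shifted and rescaled copy of $\{1-\max_a(y_a)_+-\max_a(-y_a)_+\}_+$, so the interpolant is a network of size $O(n^{d/(2\zeta')})$. Both $f_0(x)$ and $\min_wR(w;x)^{1/2}$ vary by at most $Cn^{-1/2}$ within a simplex. The conditional risk of the network at $x$ is thus at most $C\{\min_wR(w;x)+1/n\}$, and the proof of the theorem bounds $\E\min_wR(w;x)$.

\subsection{When the design is known}

Under Assumption \ref{as:doubling} the infimum in \eqref{eq:v} is attained. Let $\ell(x)$ be the smallest minimizer, and use it in \eqref{eq:known}.

\begin{theorem}\label{thm:known}
Under Assumptions \ref{as:doubling}--\ref{as:poincare}, $\E\{\fK(x)-f_0(x)\}^2\le C\rho(x)$ for all $x\in\Omega$, $f_0\in\cH$ and $u\in\cU^\gamma$. Consequently
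\[
\risk(Q)\asymp\int\rho\,dQ\qquad\text{for every probability measure $Q$ on $\Omega$.}
\]
\end{theorem}

The estimator does not depend on $Q$, and $Q$ may be singular with respect to $P$. Assumption \ref{as:poincare} cannot simply be dropped. Take $X_1=\dots=X_m$ uniform, $Q=P$ and standard normal random intercepts. The first two assumptions hold, and the subject means are sufficient and form an ordinary regression sample of size $n$. The risk is then at least $cn^{-2\zeta/(2\zeta+d)}$, whereas $\rho$ is of smaller order if $\gamma>0$ and $n,m\to\infty$.

\section{Rates for Covariate Paths}\label{sec:paths}

Let $Z$ have $d$ independent fractional Brownian coordinates with Hurst index $H\in(1/d,1)$, and put $k=1/H$, the dimension of its path. If $d\ge3$ and $\gamma<1$, we also allow $H=1$, which gives the linear growth curves $Z(\tau)=\tau Z(1)$. Let $U$ be uniform on $[0,2]^d$ and independent of $Z$. Let $F:\R^d\to\Omega$ be the reflection that replaces each coordinate by its distance to $2\mathbb Z$. A \emph{session} consists of the $M$ points
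\[
\Psi\big(F(U+Z(j/M))\big),\qquad j=1,\dots,M .
\]
In a \emph{path design} each subject has $L$ independent sessions, all with the same effect $f_i$, so that $m=LM$. Thus $L=1$ gives one path per subject and $M=1$ gives independent covariates.

The Borel map $\Psi:\Omega\to\Omega$ sets the source marginal $P$, which is the image of Lebesgue measure. We require that, for a constant $K_0$, $P$ satisfy Assumption \ref{as:doubling} with constant $K_0$ and
\begin{equation}\label{eq:psi}
\operatorname{diam}\Psi^{-1}(B)\le K_0P(B)^{1/d}\qquad\text{for every ball }B .
\end{equation}
Every bi-Lipschitz bijection qualifies. So does $\Psi(y)=y\|y\|^{-\alpha/(d+\alpha)}$ for $\alpha>0$, for which $P$ has density proportional to $\|x\|^\alpha$. Write $d_*=d-k-2\gamma$.

\begin{theorem}\label{thm:paths}
Path designs satisfy Assumptions \ref{as:doubling}--\ref{as:poincare}, with $K$ independent of $L$ and $M$. Uniformly over balls $B$,
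\begin{equation}\label{eq:hit}
\frac1{T(B)}\asymp1+\frac1{LP(B)^{1-k/d}}+\frac1{mP(B)} .
\end{equation}
\begin{itemize}
\item[(a)] If $\Psi$ is a bi-Lipschitz bijection, then for every $Q$,
\[
\risk(Q)\asymp\frac1n+(nm)^{-\frac{2\zeta}{2\zeta+d}}+
\begin{cases}
(nL)^{-\frac{2\zeta}{2\zeta+d_*}},&d_*>0,\\
\log(2nL)/(nL),&d_*=0,\\
0,&d_*<0,
\end{cases}
\]
and $\fU$ attains this rate.
\item[(b)] If $\Psi(y)=y\|y\|^{-\alpha/(d+\alpha)}$, $Q$ is uniform and $d_*>0$, then
\[
\risk(Q)\asymp n^{-1}+\varphi(nm,d,\alpha)+\varphi\big(nL,d_*,\alpha(1-k/d)\big).
\]
Here $\varphi(S,D,a)=S^{-2\zeta/(2\zeta+D)}+S^{-(2\zeta+d)/(2\zeta+D+a)}$, multiplied by $\log(2S)$ when the two exponents coincide.
\end{itemize}
\end{theorem}

For $M=1$, part (a) reduces to \eqref{eq:classical}. For $L=1$ and $d_*>0$, further measurements stop helping at $m\asymp n^{(k+2\gamma)/(2\zeta+d_*)}$, where the risk is still nonparametric. These two designs have the same $P$, so no function of $n$, $m$ and the density ratio describes both. For example, take $d=8$, Brownian paths, $\gamma=1/2$ and $\zeta=2$. The dense limit is then $n^{-4/9}$, against $n^{-1}$ for independent covariates. In part (b) the ratio $r\propto\|x\|^{-\alpha}$ is unbounded, and the shift acts with different exponents on the number of observations and on the number of sessions.

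The gain of $2\gamma$ dimensions is not available to the usual local methods. Fix $A\ge1$ and let $0<h\le1$. Call $\hat f$ a \emph{local sieve estimator} with bandwidth $h$ if it takes values in a fixed linear space of dimension at most $Ah^{-d}$, and $\hat f(x)$ depends on the responses only through those with $\|X_{ij}-x\|\le Ah$. It may be nonlinear and may use all covariates and subject labels. Examples are pooled piecewise polynomial least squares with arbitrary covariate-dependent weights, and local polynomial fits on a grid, with any working correlation among the local observations, joined by a partition of unity.

\begin{theorem}\label{thm:local}
Consider a path design with $\Psi$ the identity and $Q=P$, and let the $f_i$ be standard normal random intercepts. For every $m$ and $h$, every local sieve estimator satisfies
\[
\sup_{f_0\in\cH}\E\|\hat f-f_0\|^2_{L_2(Q)}\ge c\,(nL)^{-2\zeta/(2\zeta+d-k)} .
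\]
\end{theorem}

In this model $\fU$ attains the rate of Theorem \ref{thm:paths}(a) for any admissible $\gamma>0$. For $L=1$ it is therefore polynomially faster than every local sieve estimator as soon as $m\ge n^{k/(2\zeta+d-k)+\epsilon}$ for some $\epsilon>0$. With $d=3$, Brownian paths, $\zeta=2$ and $\gamma>1/2$, the dense limits are $n^{-1}$ for $\fU$ and at best $n^{-4/5}$ for local sieve estimators.

\section{Conclusion and Discussion}\label{sec:end}

With dependent covariates, the difficulty of estimating $f_0(x)$ depends on the number of observations near $x$ and on the number of distinct subjects that approach $x$ at each scale. Formula \eqref{eq:v} combines the two, and under Assumptions \ref{as:doubling}--\ref{as:poincare} its integral against the target is the minimax risk up to a constant.

Several questions remain open. Both estimators use $\zeta$ and $\gamma$, and the matching bounds require $\gamma<\zeta$. For $\gamma>0$ and $\zeta\le d/2$, we do not know whether the term $\rho^*$ is a real cost of an unknown design. We have not studied the cost of computing \eqref{eq:criterion}. Finally, Theorem \ref{thm:local} does not cover networks trained by pooled least squares. It would be useful to find a training loss, based on within-subject contrasts, that attains the rates obtained here.

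\appendix
\section{Overview}

Appendix \ref{app:main} proves Theorems \ref{thm:lower}--\ref{thm:known}. Theorem \ref{thm:known} comes before Theorem \ref{thm:unknown}, because its weights serve as competitors in the criterion \eqref{eq:criterion}. Appendix \ref{app:paths} proves Theorems \ref{thm:paths} and \ref{thm:local}.

We use the van Trees inequality \citep{GL} in the following form. Suppose that, given the covariates, the data are Gaussian with mean linear in $\theta$ and with a nonsingular covariance free of $\theta$. Let $J$ be the Fisher information matrix, averaged over the covariates. Give the $\theta_\nu$ independent cosine-squared priors on $[-A_\nu,A_\nu]$, which have information at most $10/A_\nu^2$. Then, for all vectors $a\ne0$ and $b$, the Bayes risk of any estimator $\hat\psi$ satisfies
\begin{equation}\label{eq:vt}
\E(\hat\psi-b^\top\theta)^2\ge\frac{(a^\top b)^2}{a^\top Ja+10\sum_\nu a_\nu^2/A_\nu^2}.
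\end{equation}

\section{Proofs of the Results in Section \ref{sec:theory}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:lower}}

We construct two priors, neither depending on $x$ or $Q$, whose Bayes risks at every $x$ add up to at least $c\rho(x)$. Integration against $Q$ then proves the theorem. The first prior uses $(G,\beta)=(nmP,\zeta)$ and the second uses $(G,\beta)=(nT,\zeta-\gamma)$. In both cases $G$ is a bounded increasing set function and $\beta>0$.

\emph{Step 1: the mean functions.}
Fix a smooth $\phi:\R^d\to[0,1]$ that equals one for $\|y\|\le1/4$ and zero for $\|y\|\ge1/2$. For $\nu=(l,z)$ with $z\in\Omega\cap(h_l/4)\mathbb Z^d$, put
\[
\phi_\nu(y)=\phi((y-z)/h_l),\qquad S_\nu=B(z,3h_l/4),\qquad b_\nu=\min\big[1,\{h_l^{2\beta}G(S_\nu)\}^{-1/2}\big].
\]
For each $x$ and $l$ choose $\nu_l(x)=(l,z)$ with $\|z-x\|\le h_l/4$. Then $\phi_{\nu_l(x)}(x)=1$ and $S_{\nu_l(x)}\subset B_l(x)$. Define
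\[
\lambda_l(x)=h_l^{2\beta}G(B_l(x)),\qquad l_*(x)=\min\{l:\lambda_l(x)\le1\},
\]
and let $\mathcal A=\{\nu_l(x):x\in\Omega,\ l\le l_*(x)\}$. Since $\lambda_{l+1}\le2^{-2\beta}\lambda_l$, the set $\mathcal A$ is finite. We claim that
\begin{equation}\label{eq:overlap}
\sum_{\nu=(l,z)\in\mathcal A:\ \|y-z\|\le h_l/2}b_\nu\le C\qquad\text{for every }y\in\Omega .
\end{equation}
Each level contributes at most $C$ terms. Suppose that $\nu=\nu_l(x)$ occurs in the sum, with $2\le l\le l_*(x)$. Then $B_{l-1}(x)\subset B_{l-2}(y)$, so $\lambda_{l-2}(y)\ge\lambda_{l-1}(x)>1$. Hence only levels $l\le l_*(y)+1$ occur. Every term also has $B_{l+2}(y)\subset S_\nu$. For $l\le l_*(y)-3$ this gives
\[
h_l^{2\beta}G(S_\nu)\ge\lambda_{l+2}(y)\ge2^{2\beta(l_*(y)-3-l)} .
\]
Summing a geometric series proves \eqref{eq:overlap}.

Let $f_\theta=\sum_{\nu\in\mathcal A}\theta_\nu\phi_\nu$ with $|\theta_\nu|\le A_\nu=c_0b_\nu h_l^\zeta$. Each $h_l^\zeta\phi_\nu$ lies in $C\cH$. The conditions defining $\cH$ involve at most two points at a time, so \eqref{eq:overlap} shows that $f_\theta\in\cH$ when $c_0$ is small. Moreover,
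\begin{equation}\label{eq:priorinfo}
A_{\nu_l(x)}^{-2}\le Ch_l^{-2\zeta}\{1+\lambda_l(x)\},\qquad l\le l_*(x).
\end{equation}

\emph{Step 2: measurement errors.}
For the first prior take $u=0$, and write $l_1=l_*(x)$. Let $a$ be the coordinate vector at $\nu_{l_1}(x)$. Then $a^\top Ja\le nmP(B_{l_1}(x))\le h_{l_1}^{-2\zeta}$. By \eqref{eq:vt} and \eqref{eq:priorinfo}, the Bayes risk for $f_\theta(x)$ is at least $ch_{l_1}^{2\zeta}$.

\emph{Step 3: subject effects.}
For the second prior take $u=c_1\sum_{\nu\in\mathcal A}\tau_\nu\xi_\nu\phi_\nu$, with independent standard normal $\xi_\nu$. Set $\tau_\nu=h_l^\gamma$ if $\gamma>0$ and $\tau_\nu=b_\nu$ if $\gamma=0$. The variance of $u(y)$ is at most $Cc_1^2$, by a geometric series in the first case and by \eqref{eq:overlap} in the second. If $\gamma>0$ and $I$ has level $l'$, let $\pi$ be the Taylor polynomial of degree $s$, at the center of $I$, of the terms with $l\le l'$. For $y\in I$, since $s+1>\gamma$,
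\[
\E\{u(y)-\pi(y)\}^2\le Cc_1^2\Big\{\sum_{l\le l'}h_l^{2\gamma}(h_{l'}/h_l)^{2s+2}+\sum_{l>l'}h_l^{2\gamma}\Big\}\le Cc_1^2h_{l'}^{2\gamma}.
\]
Thus $u\in\cU^\gamma$ when $c_1$ is small.

Let $\Phi=(\phi_\nu(X_j))_{j,\nu}$ and $\Sigma=\operatorname{diag}(c_1^2\tau_\nu^2)$. Given $\bX$, one subject has information $\Phi^\top(\mathrm{Id}+\Phi\Sigma\Phi^\top)^{-1}\Phi\preceq\Sigma^{-1}$. We apply this inequality after deleting the zero columns of $\Phi$. Column $\nu$ is nonzero with probability at most $T(S_\nu)$, so
\[
a^\top Ja\le\sum_\nu a_\nu^2\,\frac{nT(S_\nu)}{c_1^2\tau_\nu^2}.
\]
Write $l_2=l_*(x)$. If $\gamma=0$, then $\tau_{\nu_{l_2}(x)}=1$, and the argument of Step 2 gives Bayes risk at least $ch_{l_2}^{2\zeta}$. If $\gamma>0$, the coefficient of $a_\nu^2$ at $\nu=\nu_l(x)$ is at most $Ch_l^{-2\zeta}\lambda_l(x)$. Take $a_{\nu_l(x)}=h_l^{2\zeta}/\{1+\lambda_l(x)\}$ for $l\le l_2$, and set the other coordinates to zero. By \eqref{eq:vt} and \eqref{eq:priorinfo}, the Bayes risk is at least
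\begin{equation}\label{eq:series}
c\sum_{l\le l_2}\frac{h_l^{2\zeta}}{1+\lambda_l(x)}\ge\frac c2\Big\{h_{l_2}^{2\zeta}+\sum_{l<l_2}\frac{h_l^{2\gamma}}{nT(B_l(x))}\Big\}.
\end{equation}

\emph{Step 4: conclusion.}
Put $\ell=\min(l_1,l_2)-1$. If $\ell=-1$, one Bayes risk is at least $c\ge c\rho(x)/3$. Otherwise their sum is at least $ch_\ell^{2\zeta}$. By the definition of $l_1$ we have $1/\{nmP(B_\ell(x))\}<h_\ell^{2\zeta}$. If $\gamma=0$, the definition of $l_2$ gives $v_\ell(x)<h_\ell^{2\zeta}$. If $\gamma>0$, the series in $v_\ell(x)$ is part of the series in \eqref{eq:series}. In either case the sum of the Bayes risks is at least $c\{h_\ell^{2\zeta}+v_\ell(x)\}\ge c\rho(x)$. \qed

\subsection{Proof of Theorem \ref{thm:known}}

Fix $x$, and write $I_l=I_l(x)$, $p_l=P(B_l(x))$, $T_l=T(B_l(x))$, $N_l=N(B_l(x))$ and $\bar N_l=N_l/(mp_l)$. Norms $\|\cdot\|_p$ of random variables refer to the design.

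A dyadic cube of side $h$ contains a ball of radius $h/4$. Assumption \ref{as:doubling} therefore gives
\begin{equation}\label{eq:doubling}
cp_l\le P(I_l)\le p_l,\qquad cP(I)\le P(I')\le(1-c)P(I)
\end{equation}
for every child $I'$ of a dyadic cube $I$. The last bound follows by applying the preceding one to a sibling of $I'$. In particular $p_l$ decays geometrically and $v_\ell(x)\to\infty$, so $\ell(x)$ exists.

If $\pi\in\cP_t$, equivalence of norms shows that $|\pi|\ge\|\pi\|_I/2$ on some dyadic subcube a bounded number of levels below $I$. Hence $\|\pi\|_I\le C\|\pi\|_{L_2(P_I)}$. Applying this to an orthonormal basis gives $|\mathcal K_l(x,y)|\le C$ for $y\in I_l$. Since $\Pi_l$ reproduces $\cP_t$, Taylor's theorem yields
\begin{equation}\label{eq:bias}
|\Pi_lf(x)-f(x)|\le Ch_l^\zeta,\qquad f\in\cH .
\end{equation}
Assumption \ref{as:visits} says that $\E\bar N_l^3\le KT_l^{-2}$. As $\bar N_l$ vanishes outside an event of probability $T_l$, H\"older's inequality gives
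\begin{equation}\label{eq:moments}
\|\bar N_l\|_p\le CT_l^{1/p-1},\qquad1\le p\le3 .
\end{equation}
Finally, if $f\in\cH$ and $\xi$ is a random sign, then $c\,\xi f\in\cU^\gamma$ by Taylor's theorem. Therefore
\begin{equation}\label{eq:envelope}
\sup_{f\in\cH}w[f]^2\le CV(w;\bX)\qquad\text{for all }w\in\R^m .
\end{equation}

\begin{lemma}\label{lem:contrast}
If $\gamma>0$, there are weights satisfying \eqref{eq:contrast} that are jointly measurable in $(x,\bX)$.
\end{lemma}

\begin{proof}
Let $I$ be a dyadic cube and $I'$ a child. Take the difference of the projections of $g$ on $\cP_t$ in $L_2(P_{I'})$ and in $L_2(P_I)$, and expand it in monomials rescaled to $I$. Let $\Lambda(g)$ be one of the coefficients. It vanishes on $\cP_s\subset\cP_t$. The kernel bound and \eqref{eq:doubling} therefore give
\[
|\Lambda(g)|\le C\inf_{\pi\in\cP_s}\int|g-\pi|\,dP_I .
\]

Consider the space of integrable functions $(a,\pi)$ of $\bX$ with values in $\R^m\times\cP_s$, with the seminorm
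\[
|(a,\pi)|_*=\E\Big\{\sum_{j:X_j\in I}|a_j|+\|\pi\|_I\Big\}.
\]
It contains the subspace of pairs with $a_j=g(X_j)-\pi(X_j)$, where $g$ is continuous and nonrandom and $\pi$ is random. For such a pair, Assumption \ref{as:poincare} gives
\[
|\Lambda(g)|\le\frac C{mP(I)}|(a,\pi)|_* .
\]
So $(a,\pi)\mapsto\Lambda(g)$ is a well-defined linear functional on the subspace. By the Hahn--Banach theorem it extends to the whole space with the same bound.

By the duality of $L_1$ and $L_\infty$, the extension has the form $\E\{\sum_jw_ja_j+\chi(\pi)\}$. Here $w$ and the linear form $\chi$ on $\cP_s$ are measurable functions of $\bX$, and almost surely
\[
|w_j|\le\frac{C\one\{X_j\in I\}}{mP(I)},\qquad|\chi(\pi)|\le\frac{C\|\pi\|_I}{mP(I)}\quad\text{for all }\pi\in\cP_s .
\]
Taking $\pi=0$ gives $\E\,w[g]=\Lambda(g)$. Taking $g=0$ gives $\E\{\chi(\pi)-w[\pi]\}=0$ for every integrable random $\pi$, so that almost surely $w[\cdot]=\chi$ on $\cP_s$. Set $w=0$ on the exceptional null set. For $x\in I'$, multiply the weights for each coefficient by the value of its monomial at $x$, and add.
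\end{proof}

\begin{lemma}\label{lem:variance}
The weights in \eqref{eq:known} satisfy $\E\,W[f]=\Pi_\ell f(x)$ for $f\in\cH$, and $\E V(W;\bX)\le Cnv_\ell(x)$.
\end{lemma}

\begin{proof}
The first claim follows by telescoping. The map $w\mapsto V(w;\bX)^{1/2}$ is a norm, bounded by $\sqrt2\sum_j|w_j|$. Hence $V(\bar w^{(l)};\bX)\le C\bar N_l^2$. With \eqref{eq:moments} this settles the case $\gamma=0$, and for $\gamma>0$ it bounds the contribution of $\bar w^{(0)}$ by a constant.

Let $\gamma>0$ and $u\in\cU^\gamma$, and let $\pi$ be the polynomial approximating $u$ on $I_l$. Then $\E\pi(y)^2\le4$ on $I_l$, so $\E\|\pi\|_{I_l}^2\le C$ by equivalence of norms. Split $u=(u-\pi)+\pi$ and apply the last two bounds in \eqref{eq:contrast}, noting that $w^{(l)}=0$ when $N_l=0$. This gives
\[
V(w^{(l)};\bX)^{1/2}\le C\Big(h_l^\gamma\bar N_l+\frac{\sqrt{N_l}}{mp_l}\Big).
\]
The second term has $L_2$ norm $(mp_l)^{-1/2}$. By \eqref{eq:doubling}, these norms sum over $l<\ell$ to at most $C(mp_\ell)^{-1/2}$.

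For the first term put $a_l=h_l^\gamma T_l^{-1/2}$. If $l\le l'$, H\"older's inequality and \eqref{eq:moments} give
\[
h_l^\gamma h_{l'}^\gamma\E(\bar N_l\bar N_{l'})\le h_l^\gamma h_{l'}^\gamma\|\bar N_l\|_3\|\bar N_{l'}\|_{3/2}
\le C\,2^{-\gamma(l'-l)/3}a_l^{4/3}a_{l'}^{2/3}.
\]
Since $a_l^{4/3}a_{l'}^{2/3}\le a_l^2+a_{l'}^2$, we obtain $\E(\sum_{l<\ell}h_l^\gamma\bar N_l)^2\le C\sum_{l<\ell}a_l^2$. The triangle inequality completes the proof.
\end{proof}

Now $\fK(x)$ is an average of $n$ independent, identically distributed terms with mean $\Pi_\ell f_0(x)$. By \eqref{eq:envelope} and Lemma \ref{lem:variance}, each has second moment at most $Cnv_\ell(x)$. With \eqref{eq:bias}, the risk at $x$ is at most $C\{h_\ell^{2\zeta}+v_\ell(x)\}=C\rho(x)$. Theorem \ref{thm:lower} gives the matching lower bound. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

Given the covariates, the risk of $\fU(x)$ is at most $R(\hat w(x);x)$. It therefore suffices to bound $\E R(w;x)$ for one choice of weights, which may depend on the design.

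\emph{Part (a).}
Fix $\ell$, and let $n_\ell$ be the number of subjects that visit $B_\ell(x)$. Give weight $1/n_\ell$ to the first such measurement of each of them, and use zero weights if $n_\ell=0$. Then $R(w;x)\le h_\ell^{2\zeta}+4/(1+n_\ell)$. As $n_\ell$ is binomial, $\E(1+n_\ell)^{-1}\le1/(nT_\ell)$. Now take the infimum over $\ell$.

\medskip
For part (b) we need to control the scales finer than the optimal one.

\begin{lemma}\label{lem:fine}
Let $e_l(y)=h_l^\zeta\min[1,\{nT(B_l(y))\}^{-1/2}]$. Under Assumptions \ref{as:doubling} and \ref{as:visits} there is a constant $\eta>0$ such that $e_l(y)\le h_l^\eta\sqrt{\rho(y)}$ for all $l$ and $y$.
\end{lemma}

\begin{proof}
All quantities refer to the point $y$, and $\ell=\ell(y)$. By \eqref{eq:v},
\begin{equation}\label{eq:coarse}
h_\ell^\zeta\le\sqrt\rho,\qquad(nT_l)^{-1/2}\le h_l^{-\gamma}\sqrt\rho\quad(l\le\ell).
\end{equation}
This proves the claim for $l\le\ell$ and any $\eta\le\zeta-\gamma$. By the Cauchy--Schwarz inequality, doubling and \eqref{eq:moments},
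\[
1/T_{l+1}\le\E\bar N_{l+1}^2\le K^2\E\bar N_l^2\le C/T_l .
\]
So there is a constant $b\ge\gamma$ with $T_l^{-1/2}\le(h_\ell/h_l)^bT_\ell^{-1/2}$ for $l>\ell$. Put $\epsilon=\zeta/(b+\zeta-\gamma)\in(0,1]$, and use $\min(1,z)\le z^\epsilon$ to get
\[
e_l\le h_l^\zeta\{(h_\ell/h_l)^bh_\ell^{-\gamma}\sqrt\rho\}^\epsilon
=h_l^{\epsilon(\zeta-\gamma)}h_\ell^{(1-\epsilon)\zeta}\rho^{\epsilon/2}\le h_l^{\epsilon(\zeta-\gamma)}\sqrt\rho .
\]
Take $\eta=\epsilon(\zeta-\gamma)$.
\end{proof}

\emph{Part (b).}
Use the weights $w_i=W(x;\bX_i)/n$. For a weight function $w$ and a bounded Borel function $g$, let $\mathbb G(w,g)$ be the average of $w[g]$ over the $n$ subjects minus its expectation. Put $\Delta=\sup_{f\in\cH}|\mathbb G(W,f)|$. By \eqref{eq:bias} and Lemma \ref{lem:variance},
\[
\E R(w;x)\le2\E\Delta^2+C\rho(x).
\]
By \eqref{eq:envelope}, replacing one record changes $\Delta$ by at most $C/n$ times the sum of the old and new values of $V(W;\bX)^{1/2}$. The Efron--Stein inequality gives $\operatorname{Var}\Delta\le Cv_\ell(x)$. It remains to bound $\E\Delta$.

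Let $\pi_x$ be the Taylor polynomial of $f$ of degree $t$ at $x$. It is a combination, with bounded coefficients, of finitely many fixed elements of $C\cH$. By \eqref{eq:envelope} and Lemma \ref{lem:variance},
\[
\E\sup_{f\in\cH}|\mathbb G(W,\pi_x)|\le C\sqrt{v_\ell(x)} .
\]
For the remainder $f-\pi_x$, recall that $W$ is a sum of weight functions $w$, at most two for each $l\le\ell$, with $|w_j|\le C\one\{X_j\in I_l\}/\{mP(I_l)\}$. Fix one of them. On each cube of level $l'$, let $f^{[l']}$ be the Taylor polynomial of $f$ of degree $t$ at its center. Uniformly on $I_l$,
\[
f-\pi_x=(f^{[l]}-\pi_x)+\sum_{l'>l}(f^{[l']}-f^{[l'-1]}).
\]
On each cube $I\subset I_l$ of level $l'$, the term of index $l'$ is a combination of rescaled monomials with coefficients at most $Ch_{l'}^\zeta$. If $g$ is one of these monomials times the indicator of $I$, then $g$ does not depend on $f$, and $|w[g]|\le CN(I)/\{mP(I_l)\}$. We bound $\E|\mathbb G(w,g)|$ by a first or a second moment, whichever is smaller. This yields
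\begin{equation}\label{eq:chain}
\E\Delta\le C\sqrt{\rho(x)}+C\sum_{l\le\ell}\ \sum_{l'\ge l}h_{l'}^\zeta\sum_{\substack{I\subset I_l\\ \text{of level }l'}}\frac{\min\{mP(I),\,n^{-1/2}\|N(I)\|_2\}}{mP(I_l)} .
\end{equation}

For every $y\in I$, \eqref{eq:doubling} and \eqref{eq:moments} give $\|N(I)\|_2\le CmP(I)\,T(B_{l'}(y))^{-1/2}$. By Lemma \ref{lem:fine}, the triple sum in \eqref{eq:chain} is thus at most
\[
C\sum_{l\le\ell}\sum_{l'\ge l}\int e_{l'}\,dP_{I_l}\le C\sum_{l\le\ell}h_l^\eta\int\sqrt\rho\,dP_{I_l}\le C\sqrt{\rho^*(x)} .
\]
This proves the general bound.

If $\gamma=0$, only $l=\ell$ occurs in \eqref{eq:chain}, and the sum is at most $\sum_{l'\ge\ell}h_{l'}^\zeta\le C\sqrt{\rho(x)}$. If $\zeta>d/2$, use $\sum_IN(I)^2\le N_l^2$ and the Cauchy--Schwarz inequality to get $\sum_I\|N(I)\|_2\le2^{(l'-l)d/2}\|N_l\|_2$. The sum over $l'$ then converges geometrically. By \eqref{eq:moments} and \eqref{eq:coarse}, the triple sum is at most
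\[
C\sum_{l\le\ell}h_l^\zeta(nT_l)^{-1/2}\le C\sum_{l\le\ell}h_l^{\zeta-\gamma}\sqrt{\rho(x)}\le C\sqrt{\rho(x)} .
\]

\emph{Part (c).}
Apply Doob's inequality in $L_{2q}(P)$ to the dyadic martingale of $\sqrt\rho$. It gives $\|\rho^*\|_{L_q(P)}\le4\|\rho\|_{L_q(P)}$. The exponents $q$ and $2+\delta$ are conjugate, so part (b) and H\"older's inequality prove the upper bound.

For the lower bound let $r_0=(\rho/\|\rho\|_{L_q(P)})^{q-1}$. Then $\|r_0\|_{L_{2+\delta}(P)}=1$, and hence $\int r_0\,dP\le1$. The function $r=r_0+1-\int r_0\,dP$ is a probability density with $\|r\|_{L_{2+\delta}(P)}\le2$ and $\int\rho r\,dP\ge\|\rho\|_{L_q(P)}$. Apply Theorem \ref{thm:lower}. \qed

\section{Proofs of the Results in Section \ref{sec:paths}}\label{app:paths}

\subsection{Proof of Theorem \ref{thm:paths}}

Let $D_s=\dim\cP_s$. For a dyadic cube $I$ and a continuous $g$, write $\omega=\inf_{\pi\in\cP_s}\int|g-\pi|\,dP_I$.

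\begin{lemma}\label{lem:tuple}
Under Assumption \ref{as:doubling}, independent points $y_0,\dots,y_{D_s}$ with distribution $P_I$ satisfy
\[
\E\inf_{\pi\in\cP_s}\sum_{j=0}^{D_s}|g(y_j)-\pi(y_j)|\ge c\,\omega .
\]
\end{lemma}

\begin{proof}
Fix $D_s$ interior points of the unit cube at which interpolation from $\cP_s$ is uniquely solvable. Under small perturbations of these points the Lagrange polynomials exist and stay uniformly bounded. By \eqref{eq:doubling}, with probability at least $c$ the points $y_1,\dots,y_{D_s}$ form such a perturbation, rescaled to $I$. On this event let $\tilde\pi$ interpolate $g$ at these points. For every $\pi\in\cP_s$,
\[
|g(y_0)-\tilde\pi(y_0)|\le|g(y_0)-\pi(y_0)|+C\sum_{j\ge1}|g(y_j)-\pi(y_j)| .
\]
The expectation of the left side over $y_0$ is at least $\omega$.
\end{proof}

Let $B$ be a ball or a dyadic cube, and put $A=\Psi^{-1}(B)$ and $a=P(B)^{1/d}\le1$. Then $A$ has volume $a^d$, and it has diameter at most $Ca$ by \eqref{eq:psi} and \eqref{eq:doubling}. Within one session write $\tilde X_j=F(U+Z(j/M))$, and let $\tilde N$ count the $j$ with $\tilde X_j\in A$. For each fixed $\tau$, the point $U+Z(\tau)$ modulo $2\mathbb Z^d$ is uniform and independent of $Z$. We use this fact throughout.

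\emph{Step 1: moments of the counts.}
If $\xi$ is standard normal in $\R^d$ and $\sigma\le2$, then $F(y+\sigma\xi)$ has density at most $C\sigma^{-d}$ for every $y$. Hence, for $j'\ne j$,
\[
\PP(\tilde X_{j'}\in A\mid\tilde X_j)\le C\psi(|j'-j|),\qquad\psi(j)=\min\{1,(Ma^k/j)^{Hd}\}.
\]
Put $\mu=1+Ma^k$. Since $Hd>1$, we have $\sum_{j\ge1}\psi(j)\le C\mu$, and so
\begin{equation}\label{eq:palm}
\E(\tilde N\mid\tilde X_j)\le C\mu,\qquad\E\tilde N^2\le CMa^d\mu .
\end{equation}

Suppose that $H<1$. Two adjacent increments of a coordinate of $Z$, with lengths in ratio $\lambda\in(0,1]$, have correlation
\[
\{(1+\lambda)^{2H}-1-\lambda^{2H}\}/(2\lambda^H).
\]
This is continuous in $\lambda$ and tends to zero as $\lambda\to0$. It never equals $\pm1$, because fractional Brownian motion at distinct positive times has a nonsingular covariance. It is therefore bounded away from $\pm1$. The joint density of the two increments is then at most $C$ times that of independent Gaussian vectors with doubled variances. For $j_1<j_2<j_3$ we obtain
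\[
\PP(\tilde X_{j_1},\tilde X_{j_2},\tilde X_{j_3}\in A)\le Ca^d\psi(j_2-j_1)\psi(j_3-j_2).
\]
If $H=1$, bound this probability by $Ca^d\psi(j_3-j_1)$ instead, and note that $\sum_jj\psi(j)\le C\mu^2$ because $d\ge3$. In both cases $\E\tilde N^3\le CMa^d\mu^2$.

The count $N(B)$ is a sum of $L$ independent copies of $\tilde N$. Expanding its powers gives
\begin{equation}\label{eq:pathmoments}
\E\{N(B)/(ma^d)\}^p\le C\Theta^{p-1}\quad(p=2,3),\qquad
\Theta=1+\frac\mu{ma^d}=1+\frac1{ma^d}+\frac1{La^{d-k}} .
\end{equation}

\emph{Step 2: hitting probabilities.}
The Cauchy--Schwarz inequality and \eqref{eq:pathmoments} give $T(B)\ge c/\Theta$. For the converse, divide $[0,1]$ into at most $2a^{-k}$ intervals of length at most $a^k$. Let $O$ be the oscillation of $Z$ on one of them. By self-similarity, $\E O^d\le Ca^d$. Since $F$ is $1$-Lipschitz, the reflected path can meet $A$ during this interval only if its initial position is within distance $O$ of $A$. That position is uniform and independent of $O$, so the probability is at most $C\E(a+O)^d\le Ca^d$.

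A union bound gives $T(B)\le CLa^{d-k}$. Also $T(B)\le\min(1,ma^d)$, and therefore $T(B)\le C/\Theta$. This proves \eqref{eq:hit}. Together with \eqref{eq:pathmoments} for $p=3$, it proves Assumption \ref{as:visits}.

\emph{Step 3: the Poincar\'e inequality.}
Let $B=I$ be a dyadic cube, and let $\mathcal E$ be the random infimum on the right side of Assumption \ref{as:poincare}. We must show that $\E\mathcal E\ge c\,ma^d\omega$.

Suppose first that $Ma^k\ge4D_s$, and put $b=\lfloor Ma^k/(2D_s)\rfloor$. For $j\le M/2$ consider the indices $j,j+b,\dots,j+D_sb$, all of which are at most $M$. The corresponding increments of $Z$, divided by $(b/M)^H\asymp a$, have a fixed nonsingular Gaussian distribution. For $H=1$ this is true because $D_s=1$. The joint density of the increments is therefore at least $ca^{-dD_s}$ wherever all of them have norm at most $\operatorname{diam}A$.

Keep only the event that $U+Z(j/M)$ modulo $2\mathbb Z^d$, and its successive translates by these increments, all lie in $\Omega$, where $F$ is the identity. It follows that the distribution of $(\tilde X_j,\tilde X_{j+b},\dots,\tilde X_{j+D_sb})$ dominates $ca^{-dD_s}$ times Lebesgue measure on $A^{D_s+1}$. After applying $\Psi$, it dominates $ca^dP_I^{\otimes(D_s+1)}$. The $L$ sessions contain at least $m/4$ such tuples, and each measurement belongs to at most $D_s+1$ of them. Minimizing over $\pi$ separately in each tuple that lies in $I$, and using Lemma \ref{lem:tuple}, gives $\E\mathcal E\ge c\,ma^d\omega$.

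Suppose now that $Ma^k<4D_s$, so that $\mu\le C$. In each session that visits $I$, select one of its points in $I$ uniformly at random. By \eqref{eq:palm} and Jensen's inequality, the probability of selecting a point in a Borel set $S\subset I$ is
\[
\sum_{j\le M}\E\big[\one\{\Psi(\tilde X_j)\in S\}/\tilde N\big]\ge c_2MP(S)
\]
for a constant $c_2>0$. Discard the selected point with a suitable location-dependent probability, so that this becomes an equality. The number $N'$ of retained points is binomial with mean $c_2ma^d$, and given $N'$ they are independent with distribution $P_I$. Dropping the other points can only decrease $\mathcal E$.

If $N'>D_s$, apply Lemma \ref{lem:tuple} to $\lfloor N'/(D_s+1)\rfloor$ disjoint groups. If $N'\le D_s$, the triangle inequality shows that the sum of $|g|$ over the retained points is at most $D_s\mathcal E$, and each term of this sum has mean at least $\omega$. In both cases $\E(\mathcal E\mid N')\ge cN'\omega$. Taking expectations proves Assumption \ref{as:poincare}.

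\emph{Step 4: the rates.}
Insert \eqref{eq:hit} into \eqref{eq:v}, and use the geometric decay of $p_l=P(B_l(x))$. For both $\gamma=0$ and $\gamma>0$,
\[
v_\ell(x)\asymp\frac1n+\frac1{nmp_\ell}+\frac1{nL}\sum_{l\le\ell}\frac{h_l^{2\gamma}}{p_l^{1-k/d}} .
\]
The last two terms increase with $\ell$. Using the smaller of two minimizing levels, we see that $\rho(x)$ is comparable to $1/n$ plus the two minima obtained by balancing each of them separately against $h_\ell^{2\zeta}$.

In case (a), $p_l\asymp h_l^d$. The series is then of order $h_\ell^{-d_*}$, $\ell+1$ or $1$, according as $d_*$ is positive, zero or negative. Hence $\rho(x)$ is comparable to the stated rate uniformly in $x$, and so is $\rho^*(x)$. Theorems \ref{thm:lower} and \ref{thm:unknown}(b) give the result.

In case (b), $p_l\asymp h_l^d\max(\|x\|,h_l)^\alpha$, and the series is comparable to its last term. For either triple $(S,D,a)$ in the statement, put $x_0=S^{-1/(2\zeta+D+a)}$. The corresponding minimum is comparable to
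\[
\min_{0<h\le1}\Big\{h^{2\zeta}+\frac1{Sh^D\max(\|x\|,h)^a}\Big\}\asymp\{S\max(\|x\|,x_0)^a\}^{-2\zeta/(2\zeta+D)} .
\]
Its integral over $\Omega$ is comparable to
\[
x_0^{2\zeta+d}+S^{-2\zeta/(2\zeta+D)}\int_{x_0}^1z^{d-1-2\zeta a/(2\zeta+D)}\,dz\asymp\varphi(S,D,a).
\]
Theorem \ref{thm:known} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:local}}

First take $f_0\equiv\theta\in[-1,1]$. A subject with $N$ responses in $B(x,Ah)$ contributes Fisher information $N/(1+N)\le\one\{N\ge1\}$ about $\theta$ through these responses. By \eqref{eq:hit}, the information available to $\hat f(x)$ is at most $CnLh^{d-k}$. Inequality \eqref{eq:vt}, integrated over $x$, shows that the maximal risk is at least $c/(1+nLh^{d-k})$.

Next choose $S\asymp h^{-d}$ disjointly supported smooth bumps $g_1,\dots,g_S$, with $S\ge2Ah^{-d}$. Give them a common squared norm $b\asymp h^{2\zeta+d}$ in $L_2(Q)$, small enough that every sum $\sum_j\pm g_j$ lies in $\cH$. Let $\Pi$ be the orthogonal projection on the linear space containing $\hat f$. The average over the signs of the squared distance from $\sum_j\pm g_j$ to this space is
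\[
\sum_j\big(b-\|\Pi g_j\|_{L_2(Q)}^2\big)\ge(S-Ah^{-d})\,b\ge ch^{2\zeta}.
\]
The maximal risk is thus also at least $ch^{2\zeta}$. Use the first bound when $h\le(nL)^{-1/(2\zeta+d-k)}$ and the second otherwise. \qed

\end{document}
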